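\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\def\cB{{\cal B}}
\def\cL{{\cal L}}
\def\bN{{\bf N}}
\def\Re{{\rm Re}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Estimation of the spectral gap for partially hidden diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An ergodic diffusion is sampled at high frequency on $[0,T]$, and all values below a known threshold are lost. We find the exact local minimax rate for estimating its spectral gap, or any other eigenvalue $\mu$ of its generator, when the drift is known only up to a bounded function and grows at least linearly. Let $\lambda_1$ be the exponential decay rate of the length of a hidden period. The rate is $T^{-1/2}$ if and only if $\lambda_1>2\mu$ or the hidden boundary is an entrance boundary in Feller's sense. In all other cases there is an explicit loss, which is at most a power of $\log T$. At an Ornstein--Uhlenbeck process hidden below its mean, the rate for the spectral gap is $T^{-1/2}\log T$. One minimum contrast estimator attains the rate in every case.
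\end{abstract}

\section{Introduction}
Let $X$ be an ergodic solution of the stochastic differential equation
$$
dX(t)=b(X(t))\,dt+dW_t .
$$
It is recorded at the times $t_i=ih_n$, $i=0,\dots,n$, with $nh_n=T$, and the value $X(t_i)$ is lost whenever it does not exceed a threshold $\tau$. This scheme was introduced by Iacus, Uchida and Yoshida (2009), who obtained asymptotically normal estimators of parametric coefficients from the visible increments. Huang (2026) estimates the drift of a censored diffusion nonparametrically, on a region that is visible with positive probability. Both methods use the coefficients where the process is seen.

Here we ask whether the same data tell how fast the whole process returns to equilibrium, when no parametric model is available. The quantity to be estimated is the spectral gap, or more generally an eigenvalue $\mu$ of the generator. It depends on the drift below $\tau$, where no value is ever recorded.

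The lengths of the hidden periods carry information on that region. By Krein's theory their law determines the hidden dynamics up to a change of the space variable, see Kotani and Watanabe (1982). Reconstruction of coefficients from exit times or excursion lengths is studied in Bal and Chou (2004) and Hasan {\it et al.} (2023). Newton and Vega Coso (2026) obtain minimax rates from exit data when the starting points are spread over the unknown region. Eigenvalues of a fully visible diffusion are estimated in Gobet {\it et al.} (2004), and Katz {\it et al.} (2025) recover Sturm--Liouville eigenvalues from exponential sums under a structured deterministic perturbation. We know of no earlier result on the attainable rate for the spectrum of a partially hidden diffusion.

We show that this rate is
$$
\left(\frac1T\int_0^{s_n}e^{(2\mu-\lambda_1)t}\,dt\right)^{1/2}.
$$
Here $\lambda_1<\lambda_2<\cdots$ are the Dirichlet eigenvalues of the hidden half-line. Up to a bounded term, $s_n$ is four times the time that the noiseless motion needs to come back from depth $\sqrt{\log T}$ to a fixed level.

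The reason is as follows. The equation for $\mu$ involves the exponential moment of order $\mu$ of the hidden periods. Its empirical version has finite variance only if $2\mu<\lambda_1$. Otherwise the tail of their law, which is a series in the functions $e^{-\lambda_kt}$, must be extrapolated. This can be done at bounded cost exactly when the M\"untz series $\sum1/\lambda_k$ converges, that is, when $-\infty$ is an entrance boundary. When the series diverges, its first $\log T$ terms determine the cost.

The use of Blaschke products for exponential sums goes back to Schwartz (1943) and, in control theory, to Fattorini and Russell (1971). The harmonic oscillator is a borderline case in control theory too, see Duyckaerts and Miller (2012). Our least favourable drifts are built from products of solutions, a standard device of inverse spectral theory (see e.g. P\"oschel and Trubowitz, 1987).

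Section \ref{sec:model} describes the model and the contrast function. The upper and lower bounds are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Model of observation and assumptions}\label{sec:model}
After a translation we have $\tau=0$. Put $X_i=X(t_i)$, so that the data are $\max(X_i,0)$, $i=0,\dots,n$. We write $\chi$ for an indicator function and $\|\cdot\|$ for the supremum norm.

\subsection*{Assumptions}
\begin{enumerate}
\item[A1.] A reference drift $b_0$ is given. It is locally Lipschitz and nonincreasing, and $xb_0(x)\le-ax^2$ for all $x$ and some $a>0$.
\item[A2.] For a given $R>0$, the unknown drift belongs to
$$\cB=\{b\ ;\ b\mbox{ is locally Lipschitz and }\|b-b_0\|<R\}.$$
\item[A3.] The process $X$ is stationary.
\item[A4.] $T=nh_n\to\infty$ and $nh_n^2=O(1)$.
\end{enumerate}
The number $R$ is arbitrary and $b$ need not be monotone, so there may be any number of hidden wells. A diffusion coefficient $\sigma$ is reduced to $1$ by the map $x\mapsto\int_\tau^xdy/\sigma(y)$, which preserves the spectrum. To transform the data one needs $\sigma$ only above the threshold. Thus $\sigma$ may be unknown in the hidden region, provided that the transformed drift is in $\cB$.

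The invariant density is $\rho(x)=\rho(0)\exp(2\int_0^xb)$ and the generator is $\cL u=\frac12u''+bu'$. Let $0=\mu_0<\mu_1<\cdots$ be the eigenvalues of $-\cL$ in $L^2(\rho)$. Let $\lambda_1<\lambda_2<\cdots$ be its eigenvalues on $(-\infty,0)$ with the Dirichlet condition at $0$. We fix $j\ge1$ and write
$$
\mu=\mu(b)=\mu_j,\qquad\gamma=\lambda_1/2 .
$$
The spectral gap is the case $j=1$. For $T\ge e$ we define
$$
s_n=1+4\int_{-\sqrt{\log T}}^{-1}\frac{dx}{b_0(x)},\qquad
\Gamma_n(z)=\left(\int_0^{s_n}e^{2(z-\gamma)t}dt\right)^{1/2},\qquad
r_n(b)=\frac{\Gamma_n(\mu)}{\sqrt T}.
$$
By A1, $s_n=O(\log\log T)$.

\subsection*{The contrast function}
Let $H=\inf\{t\ge0\ ;\ X(t)\ge0\}$ and, for $t,x\ge0$,
$$
S_b(t)=P_b(H>t),\qquad Q_b(x)=P_b(X(0)>x).
$$
The times $t_i$ with $X_i>0$ cut $[0,T]$ into intervals of lengths $\ell_1,\ell_2,\dots$. We estimate $S_b$ and $Q_b$ by
$$
\hat S(t)=\frac1T\sum_m(\ell_m-t)_+,\qquad\hat Q(x)=\frac1n\sum_{i=1}^n\chi_{\{X_i>x\}}.
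$$
Put $z_0=\inf_\cB\gamma$ and $z_1=1+\sup_\cB\mu$. Both are positive and finite by Lemma \ref{lem:eig}. Let $K(t)=\min(e^{z_1t},e^{-z_0t})$ and $V(x)=-\int_0^xb_0$. For functions $\Delta,D$ on $[0,\infty)$ and $z\ge0$, set
\begin{eqnarray*}
[\Delta,D]_z&=&\sup_{0\le y\le z}\left|\int_0^{s_n}e^{yt}\Delta(t)dt\right|
+e^{zs_n}\int_0^\infty K(t-s_n)|\Delta(t)|dt\\
&&+\,|D(0)|+\int_0^\infty(1+|b_0(x)|)e^{V(x)/2}|D(x)|dx .
\end{eqnarray*}
This is a seminorm in $(\Delta,D)$, and it is nondecreasing in $z$. The contrast function is
$$
U_n(b)=[\hat S-S_b,\hat Q-Q_b]_{\mu(b)} .
$$

\section{Rate optimal estimators}\label{sec:main}
Choose $\hat b_n\in\cB$ such that
\begin{equation}\label{eq:hat}
U_n(\hat b_n)\le\inf_\cB U_n+1/T,
\end{equation}
and let $\hat\mu_n=\mu(\hat b_n)$. The contrast is a continuous function of $(\mu(b),Q_b(0),S_b,Q_b)$ in the product of ${\bf R}^2$ and two weighted $L^1$ spaces. This space is separable, so $\hat b_n$ can be chosen measurably from a countable set.

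\begin{theorem}\label{thm:up}
Under A1--A4,
$$
\limsup_{n\to\infty}\ \sup_{b\in\cB}\ \frac{\E_b|\hat\mu_n-\mu(b)|}{r_n(b)}<\infty .
$$
\end{theorem}

The rate cannot be improved near any point of the model. This remains so if the visible path is recorded continuously and the visible drift is known.

\begin{theorem}\label{thm:low}
Assume A1--A4 and let $b\in\cB$. There are $c>0$ and $b_n\in\cB$ with
$$
b_n-b\in C_c^\infty(-\infty,0),\qquad\|b_n-b\|\le T^{-3/8},\qquad r_n(b_n)/r_n(b)\to1,
$$
such that, for all large $n$ and every estimator $\tilde\mu$ based on $\{\max(X(t),0)\ ;\ 0\le t\le T\}$,
$$
\max_{b^*\in\{b,b_n\}}P_{b^*}\big(|\tilde\mu-\mu(b^*)|\ge c\,r_n(b)\big)\ge\frac14 .
$$
\end{theorem}

Hence $r_n(b)$ is the local minimax rate at $b$. It has three regimes.

\begin{corollary}\label{cor}
The boundary $-\infty$ is an entrance boundary if and only if $\int_{-\infty}^{-1}dx/b_0(x)<\infty$. In that case $r_n(b)\asymp T^{-1/2}$ for every $j$. Otherwise $s_n\to\infty$ and
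$$
\sqrt T\,r_n(b)\asymp
\begin{cases}
1&\mbox{if }2\mu<\lambda_1,\\
\sqrt{s_n}&\mbox{if }2\mu=\lambda_1,\\
\exp\{(\mu-\lambda_1/2)s_n\}&\mbox{if }2\mu>\lambda_1.
\end{cases}
$$
\end{corollary}

For example, consider bounded perturbations of the double-well drift $x-x^3$. Every eigenvalue is then estimable at rate $T^{-1/2}$, although one of the wells is never seen.

Next take $b_0(x)=-ax$, $j=1$, and the Ornstein--Uhlenbeck drift $b(x)=-a(x-m)$ with $a|m|<R$. Then $\mu=a$ and $s_n=1+(2/a)\log\log T$. Let $v=(2a)^{-1/2}$ be the stationary standard deviation. The eigenvalue $\lambda_1$ increases strictly with $m$. The eigenfunctions $x-m$ and $(x-m)^2-v^2$ show that it equals $a$ for $m=0$ and $2a$ for $m=v$. Therefore
$$
\sqrt T\,r_n(b)\asymp
\begin{cases}
1&\mbox{if }m>v,\\
\sqrt{\log\log T}&\mbox{if }m=v,\\
(\log T)^{2-\lambda_1/a}&\mbox{if }m<v.
\end{cases}
$$
So the parametric rate survives exactly when the threshold is more than one standard deviation below the mean. With the threshold at the mean, the loss is $\log T$.

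These results concern rates only. We do not determine optimal constants, and we do not treat sublinear drifts or classes with bounds on the derivatives of $b$.

\section{Proofs}\label{sec:proofs}
Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend neither on $n$ nor, except in the proof of Theorem \ref{thm:low}, on $b\in\cB$. In the variables $g=\sqrt\rho\,u$ and $f=\sqrt\rho\,u'$, the equation $\cL u=-zu$ becomes
\begin{equation}\label{eq:sys}
g'=bg+f,\qquad f'=-bf-2zg .
\end{equation}
We use standard Sturm--Liouville theory, for which see Weidmann (1987). Both ends of the line are in the limit point case, so a solution that is square integrable near one end is unique up to a factor. Since the assumptions are symmetric, each estimate on $(-\infty,0]$ has a counterpart on $[0,\infty)$. We begin with three lemmas that serve both theorems.

\begin{lemma}\label{lem:ode}
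Let $\kappa\ge1$, let $x_\kappa<0$ satisfy $b_0(x_\kappa)=\kappa+R$, and let $z$ be complex with $|z|<\kappa^2/4$. For any solution of \eqref{eq:sys}, $\kappa|g|+|f|$ varies on $[x_\kappa,0]$ by at most a factor $e^{C\kappa^2}$. On $(-\infty,x_\kappa]$ there are solutions $(g_1,f_1)$ and $(g_2,f_2)$, holomorphic in $z$, with $g_1(x_\kappa)=f_2(x_\kappa)=1$, $g_2(x_\kappa)=0$ and
$$
|f_1|\le\frac\kappa2|g_1|,\qquad|g_1(x)|\le e^{-\kappa(x_\kappa-x)/2},\qquad|g_2|\le\frac{|f_2|}\kappa,\qquad|g_1f_2|\le2 .
$$
\end{lemma}

\begin{proof}
We have $|x_\kappa|\le(\kappa+R)/a$, and $|b|\le\kappa+2R$ on $[x_\kappa,0]$. Gronwall's inequality gives the first claim.

On $(-\infty,x_\kappa]$ we have $b\ge\kappa$. The Riccati equations for $p_1=f_1/g_1$ and $p_2=g_2/f_2$ are solved by the fixed points of
$$
p_1(x)=-\int_{-\infty}^xe^{-2\int_y^xb}(2z+p_1^2(y))dy,\qquad
p_2(x)=-\int_x^{x_\kappa}e^{-2\int_x^yb}(1+2zp_2^2(y))dy .
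$$
These maps preserve the balls $\|p_1\|\le\kappa/2$ and $\|p_2\|\le1/\kappa$ and contract them with ratio $1/2$. The fixed points are uniform limits of polynomials in $z$. Now solve $g_1'=(b+p_1)g_1$ and $f_2'=-(b+2zp_2)f_2$. The decay of $g_1$ follows from $\Re(b+p_1)\ge\kappa/2$. The Wronskian $g_1f_2(1-p_1p_2)$ is constant and equal to $1$, which gives the last bound.
\end{proof}

Since $g_1$ has no zeros, the equation is nonoscillatory for every real $z$. The spectra in Section \ref{sec:model} are therefore discrete.

\begin{lemma}\label{lem:eig}
We have $\mu_1\ge c$, and $\lambda_k\ge c_1k$ for a constant $c_1>0$. The numbers $\sqrt{\mu_k}$ and $\sqrt{\lambda_k}$ are $1$-Lipschitz functions of $b$. Uniformly in $b\in\cB$ and $\Lambda\ge1$,
\begin{equation}\label{eq:muntz}
\sum_{k\le\Lambda}\frac1{\lambda_k}=\sum_{\lambda_k\le\Lambda}\frac1{\lambda_k}+O(1)
=\int_{-\sqrt\Lambda}^{-1}\frac{dx}{b_0(x)}+O(1).
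\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$,
\begin{equation}\label{eq:tail}
Q_b(x)\le\rho(x)\int_0^\infty e^{2Ry-ay^2}dy\le C\rho(x)\le Ce^{-2V(x)+2Rx}.
\end{equation}
If $u$ has compact support and $u(0)=0$, then $\int_0^\infty u^2\rho=2\int_0^\infty uu'Q_b$. Hence $\int_0^\infty u^2\rho\le C\int_0^\infty u'^2\rho$, and the same holds on $(-\infty,0)$. The min-max principle gives $\lambda_1,\mu_1\ge c$. The Dirichlet form is $\frac12\int(g'-bg)^2dx$, so the Lipschitz property follows from the same principle and the triangle inequality.

Let now $b=b_0$, and let ${\cal N}(\lambda)$ be the number of $\lambda_k\le\lambda$. We claim that
\begin{equation}\label{eq:weyl}
{\cal N}(\lambda)=\frac1\pi\int_{-\infty}^0(2\lambda-b_0^2)_+^{1/2}dx+O(1+\sqrt\lambda).
\end{equation}
Up to an error of $1$, ${\cal N}(\lambda)$ is the number of negative zeros of the decaying solution $g$ at $z=\lambda$. Take $x_*$ with $b_0(x_*)=\sqrt{2\lambda}$, so that $|x_*|\le\sqrt{2\lambda}/a$. On $(-\infty,x_*]$,
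$$
(2\lambda g^2-f^2)'=2b_0(2\lambda g^2+f^2)+8\lambda gf\ge0 .
$$
Thus $2\lambda g^2\ge f^2$ there, and $g$ has no zero. On $[x_*,0]$ put $\omega=(1+2\lambda-b_0^2)^{1/2}$. Then $g''=(b_0'+1-\omega^2)g$, and the angle defined by $\tan\vartheta=\omega g/g'$ satisfies
$$
\vartheta'=\omega+\frac{\omega'}\omega\sin\vartheta\cos\vartheta-\frac{b_0'+1}\omega\sin^2\vartheta .
$$
As $b_0$ is monotone, the last two terms integrate to at most $\log\omega(0)+\pi/2+|x_*|$ in absolute value. This proves \eqref{eq:weyl}.

In particular ${\cal N}(\lambda)\le C(1+\lambda)$. Together with the first paragraph, this gives $\lambda_k(b)\ge c_1k$ and $|\lambda_k(b)^{-1}-\lambda_k(b_0)^{-1}|\le Ck^{-3/2}$ for all $b\in\cB$. The first bound implies the first equality in \eqref{eq:muntz}, since the two sums differ by $O(\Lambda)$ terms of size $O(1/\Lambda)$. The second bound reduces the other equality to the case $b=b_0$. In that case, summation by parts and \eqref{eq:weyl} give
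$$
\sum_{\lambda_k\le\Lambda}\frac1{\lambda_k}
=\frac1\pi\int_{-\sqrt{2\Lambda}/a}^{-1}\int_0^\Lambda\frac{(2\lambda-b_0^2(x))_+^{1/2}}{\lambda^2}\,d\lambda\,dx+O(1)
$$
for large $\Lambda$. The inner integral is $\pi/b_0(x)+O(\Lambda^{-1/2})$. Finally, by A1, multiplying the lower limit by a constant changes $\int dx/b_0$ by $O(1)$.
\end{proof}

For real $z$, let $u_z$ and $v_z$ be the solutions of $\cL u=-zu$ that belong to $L^2(\rho)$ on $(-\infty,0]$ and on $[0,\infty)$ respectively. We normalize them by
\begin{eqnarray*}
\big(u_z(0),-\tfrac12\rho(0)u_z'(0)\big)&=&(\cos\theta_-(z),\sin\theta_-(z)),\\
\big(v_z(0),\tfrac12\rho(0)v_z'(0)\big)&=&(\cos\theta_+(z),\sin\theta_+(z)),
\end{eqnarray*}
where $\theta_\pm$ are continuous and $\theta_\pm(0)=0$. The zeros of $\cos\theta_-$ are the $\lambda_k$. For other $z$ we put $\bar u_z=u_z/u_z(0)$.

\begin{lemma}\label{lem:angle}
For $z$ in a fixed bounded interval,
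\begin{equation}\label{eq:growth}
|u_z|+|u_z'|\le Ce^{C|x|},\qquad|v_z|+|v_z'|\le Ce^{Cx},\qquad c\le\theta_\pm'(z)\le C .
\end{equation}
Moreover $\theta_-(\mu)+\theta_+(\mu)=j\pi$, and $\bar u_z(x)=\E_xe^{zH}$ for $z<\lambda_1$. There are $w_k\ge0$, with $w_1>0$, such that
\begin{equation}\label{eq:series}
S_b(t)=\sum_kw_ke^{-\lambda_kt},\qquad
\tan\theta_-(z)=z\int_{-\infty}^0\bar u_z\rho=zS_b(0)+z^2\sum_k\frac{w_k}{\lambda_k-z}.
\end{equation}
\end{lemma}

\begin{proof}
Since $c\le\rho(0)\le C$, the growth bounds follow from Lemma \ref{lem:ode} with a fixed $\kappa$. Green's formula gives
$$
\sin(\theta_-(y)-\theta_-(z))=(y-z)\int_{-\infty}^0u_yu_z\rho ,
$$
so $\theta_-'(z)=\int_{-\infty}^0u_z^2\rho\le C$. This integral is at least $c$, because $|u_z(0)|+|u_z'(0)|\ge c$ and $|u_z''|\le C$ on $[-1,0]$. The same argument applies to $\theta_+$.

The Wronskian of $u_z$ and $v_z$ at $0$ vanishes exactly when $\sin(\theta_-+\theta_+)=0$. As $\theta_-+\theta_+$ increases from $0$, it equals $j\pi$ at $\mu_j$.

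Let $\cL_D$ be the Dirichlet operator on $(-\infty,0)$, with orthonormal eigenfunctions $\phi_k$. Then $P_x(H>t)=e^{t\cL_D}1(x)$ and $\bar u_z=1+z(-\cL_D-z)^{-1}1$. The remaining assertions follow, with $w_k=(\int\phi_k\rho)^2$, by expanding $1$ in this basis and integrating $(\rho\bar u_z')'=-2z\rho\bar u_z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
It is enough to show that, for all $b,\tilde b\in\cB$,
\begin{eqnarray}
|\mu(b)-\mu(\tilde b)|&\le&C\,[S_b-S_{\tilde b},Q_b-Q_{\tilde b}]_{\mu(b)\wedge\mu(\tilde b)}+CT^{-1/2},\label{eq:stab}\\
\E_bU_n(b)&\le&Cr_n(b).\label{eq:noise}
\end{eqnarray}
Indeed, \eqref{eq:stab} and \eqref{eq:hat} give
$$
|\hat\mu_n-\mu(b)|\le C\{U_n(b)+U_n(\hat b_n)+T^{-1/2}\}\le C\{U_n(b)+T^{-1/2}\},
$$
and $r_n(b)\ge cT^{-1/2}$.

\medskip\noindent{\it Proof of \eqref{eq:stab}.}
Quantities attached to $\tilde b$ carry a tilde. Put $\Delta=S_b-S_{\tilde b}$ and $D=Q_b-Q_{\tilde b}$. We will prove that
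\begin{equation}\label{eq:sin}
|\sin(\theta_\pm(z)-\tilde\theta_\pm(z))|\le C\,[\Delta,D]_z+CT^{-1/2},\qquad0\le z\le z_1-1 .
\end{equation}
To see that this suffices, suppose that $\mu\le\tilde\mu$, and let $\epsilon$ be the right side of \eqref{eq:sin} at $z=\mu$. If $\epsilon\ge1$, then \eqref{eq:stab} is trivial. Otherwise, $\theta_\pm-\tilde\theta_\pm$ starts from $0$ and cannot reach $\pm\pi/2$ on $[0,\mu]$, so it is at most $\pi\epsilon/2$ in absolute value at $\mu$. Writing $\theta=\theta_-+\theta_+$, we get from Lemma \ref{lem:angle}
$$
c(\tilde\mu-\mu)\le\tilde\theta(\tilde\mu)-\tilde\theta(\mu)=\theta(\mu)-\tilde\theta(\mu)\le\pi\epsilon .
$$

On the visible side, let $\psi=\frac12v_z'\tilde v_z'-zv_z\tilde v_z$. Integration by parts gives $\int_0^\infty\psi\rho=-\sin\theta_+\cos\tilde\theta_+$ and $\int_0^\infty\psi\tilde\rho=-\sin\tilde\theta_+\cos\theta_+$. Hence
$$
\sin(\tilde\theta_+-\theta_+)=\int_0^\infty\psi(\rho-\tilde\rho)=\psi(0)D(0)+\int_0^\infty\psi'D .
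$$
By \eqref{eq:growth} and the differential equations, $|\psi'|\le C(1+|b_0|)e^{Cx}\le C(1+|b_0|)e^{V/2}$. This proves \eqref{eq:sin} for $\theta_+$.

On the hidden side, consider
$$
B(\zeta)=e^{-\zeta/c_1}\left(1+\frac\zeta{2z_0}\right)^{-q}
\prod_{k\le\log T}\frac{(\lambda_k-\zeta)(\tilde\lambda_k-\zeta)}{(\lambda_k+\zeta)(\tilde\lambda_k+\zeta)},
$$
which is holomorphic for $\Re\zeta>-2z_0$. For a sufficiently large fixed integer $q$,
\begin{eqnarray}
|B(\zeta)|&\le&Ce^{-s_n\Re\zeta}(1+|\zeta|)^{-2},\qquad-z_0\le\Re\zeta\le z_1,\label{eq:Bup}\\
|B(z)|&\ge&ce^{-s_nz}|\cos\theta_-(z)\cos\tilde\theta_-(z)|,\qquad0\le z\le z_1.\label{eq:Blow}
\end{eqnarray}
To check \eqref{eq:Bup}, let $\zeta=x+iy$ be in the strip and let $\lambda\ge2z_0$. Then
$$
\log\left|\frac{\lambda-\zeta}{\lambda+\zeta}\right|\le-\frac{2x\lambda}{|\lambda+\zeta|^2}
\le-\frac{2x}\lambda+\frac C{\lambda^2}+C\min\left(\frac1\lambda,\frac{y^2}{\lambda^3}\right).
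$$
By Lemma \ref{lem:eig}, the sum of these bounds over all factors is at most $-xs_n+C\log(2+|y|)$. It remains to take $q\ge C+2$.

To check \eqref{eq:Blow}, note that a factor with $\lambda\ge2z_1$ equals $\exp(-2z/\lambda+O(\lambda^{-2}))$. By \eqref{eq:growth}, the $\lambda_k<2z_1$ are at mutual distance at least $c$, and each satisfies $|\lambda_k-z|\ge c|\cos\theta_-(z)|$. The product of their factors is therefore at least $c|\cos\theta_-(z)|$ in modulus. The same holds for $\tilde b$, and \eqref{eq:muntz} gives \eqref{eq:Blow}.

Fix $z\in[0,z_1-1]$ different from all $\lambda_k$ and $\tilde\lambda_k$, and let
$$
\omega_1(t)=\frac1{2\pi i}\int_{\Re\zeta=z_1}\frac{e^{\zeta t}B(\zeta)}{\zeta-z}d\zeta,\qquad
\omega_0(t)=B(z)e^{zt}-\omega_1(t).
$$
By \eqref{eq:Bup}, $|\omega_1(t)|\le Ce^{z_1(t-s_n)}$. Moving the contour to $\Re\zeta=-z_0$ gives $|\omega_0(t)|\le Ce^{-z_0(t-s_n)}$. Since $|B(\zeta)|\le C(1+|\zeta|)^{-q}$ in the right half-plane, $\omega_1$ has Laplace transform $B(\lambda)/(\lambda-z)$ for $\lambda>z_1$. Therefore
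$$
\int_0^\infty e^{-\lambda t}\omega_0(t)dt=\frac{B(z)-B(\lambda)}{\lambda-z},
$$
first for $\lambda>z_1$ and then, by analyticity, for all $\lambda>0$.

By \eqref{eq:series}, $\Delta(t)=\sum d_\lambda e^{-\lambda t}$, where $\lambda$ runs over both Dirichlet spectra and $\sum|d_\lambda|\le2$. It follows that
$$
B(z)\sum\frac{d_\lambda}{\lambda-z}
=B(z)\int_0^{s_n}e^{zt}\Delta\,dt-\int_0^{s_n}\omega_1\Delta\,dt+\int_{s_n}^\infty\omega_0\Delta\,dt+\sum\frac{d_\lambda B(\lambda)}{\lambda-z}.
$$
Only eigenvalues of index $k>\log T$ contribute to the last sum. For them $|B(\lambda)|\le e^{-\lambda/c_1}\le1/T$, so that sum is $O(1/T)$. The two middle terms are bounded by $C\int_0^\infty K(t-s_n)|\Delta|dt$. Finally, \eqref{eq:series} and $\Delta(0)=-D(0)$ give
$$
\sin(\theta_--\tilde\theta_-)=\cos\theta_-\cos\tilde\theta_-\left\{-zD(0)+z^2\sum\frac{d_\lambda}{\lambda-z}\right\}.
$$
Using \eqref{eq:Blow} and $e^{zs_n}\le(\log T)^C$, we obtain \eqref{eq:sin} for $\theta_-$. The excluded values of $z$ are covered by continuity.

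\medskip\noindent{\it Proof of \eqref{eq:noise}.}
The spectral gap gives ${\rm Var}\,\hat Q(x)\le CQ_b(x)/T$. By \eqref{eq:tail}, the two terms of $U_n(b)$ that contain $\hat Q$ have expectation at most
$$
CT^{-1/2}\left\{1+\int_0^\infty(1+V')e^{-V/2+Rx}dx\right\}\le CT^{-1/2}.
$$

For the other two terms, extend the process and the sampling grid beyond $T$. Let $H_u$ be the waiting time from $u$ until $X\ge0$. Let $\hat H_u\ge H_u$ be the waiting time from $u$ until a grid time at which $X>0$. Then
$$
\hat S(t)=\frac1T\int_0^T\chi_{\{\hat H_u\wedge(T-u)>t\}}du,
$$
so that $|\hat S(t)-S^\circ(t)|\le t/T+\xi(t)$, where
$$
S^\circ(t)=\frac1T\int_0^T\chi_{\{H_u>t\}}du,\qquad
\xi(t)=\frac1T\int_0^T\chi_{\{H_u\le t<\hat H_u\}}du .
$$
Clearly $\E S^\circ=S_b$. We will show that
\begin{eqnarray}
\E\int_0^\infty e^{\gamma t}\xi(t)dt&\le&C\sqrt{h_n},\label{eq:bias}\\
|{\rm Cov}(S^\circ(s),S^\circ(t))|&\le&\frac CT(1+|t-s|)e^{-\gamma|t-s|}e^{-\gamma(s+t)}.\label{eq:cov}
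\end{eqnarray}

Assume these bounds for the moment. Let $\bar\Gamma=\max_{0\le t\le s_n}e^{(\mu-\gamma)t}$. Since $s_n\ge1$, we have $\bar\Gamma\le C\Gamma_n(\mu)$. The weights $e^{yt}\chi_{\{t\le s_n\}}$, $y\le\mu$, and $e^{\mu s_n}K(t-s_n)$ are at most $\bar\Gamma e^{\gamma t}$. Hence replacing $\hat S$ by $S^\circ$ changes $\E U_n(b)$ by at most $C\bar\Gamma\sqrt{h_n}+(\log T)^C/T$. This is $O(r_n(b))$ by A4. By \eqref{eq:cov} and $z_1\ge\mu+1$,
$$
e^{\mu s_n}\int_0^\infty K(t-s_n)\E|S^\circ-S_b|dt
\le\frac C{\sqrt T}\int_0^\infty e^{\mu s_n-\gamma t}K(t-s_n)dt\le\frac{C\bar\Gamma}{\sqrt T}.
$$
Next let $J(y)=\int_0^{s_n}e^{yt}(S^\circ-S_b)dt$. By \eqref{eq:cov} and Young's inequality, $\E J(0)^2\le C\Gamma_n(0)^2/T$ and
$$
\E J'(y)^2\le\frac CT\int_0^{s_n}t^2e^{2(y-\gamma)t}dt\le\frac{2C}T\,\Gamma_n'(y)^2 .
$$
The last step uses the fact that the second moment of a log-concave probability density on $[0,\infty)$ is at most twice its squared mean. Thus
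$$
\E\sup_{0\le y\le\mu}|J(y)|\le\E|J(0)|+\int_0^\mu\E|J'(y)|dy\le Cr_n(b),
$$
and \eqref{eq:noise} follows.

For \eqref{eq:bias}, start $X$ from $x\ge0$ at an arbitrary time. A trial consists in waiting for the next grid time, which comes after a delay $s\in(0,h_n]$. If $X>0$ at that time, we stop. Otherwise the trial lasts until $X$ is back at $0$, and a new trial begins.

Count time from the beginning of a trial. Since $b\ge-R$ on $(-\infty,0]$, the negative part of $X(s)$ is at most $Rh_n+2\max_{[0,h_n]}|W|$. If $x=0$, the same bound holds for $|X|$ on $[0,h_n]$, so $X(s)\ge W_s-Cs$ with probability tending to $1$. By comparison with the case $x=0$, every trial succeeds with probability at least $1/3$.

From \eqref{eq:series} we have $0\le\tan\theta_-(\gamma)\le2\gamma$, so \eqref{eq:growth} gives $\bar u_\gamma(y)-1\le C|y|e^{C|y|}$. Consequently
$$
\E_x\big[\{\bar u_\gamma(X(s))-1\}\chi_{\{X(s)\le0\}}\big]\le C\sqrt{h_n}.
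$$
Let $E_N$ be the supremum, over starting points and times, of the exponential moment of order $\gamma$ of the time spent in at most $N$ trials. Then $E_0=1$, $E_N\ge1$ and
$$
E_{N+1}\le e^{\gamma h_n}\left\{\tfrac13+\left(\tfrac23+C\sqrt{h_n}\right)E_N\right\}.
$$
By induction, $E_N\le1+4C\sqrt{h_n}$ for all $N$. Since $\E e^{\gamma H}\le2$, the strong Markov property at $u+H_u$ gives $\E(e^{\gamma\hat H_u}-e^{\gamma H_u})\le8C\sqrt{h_n}$. This proves \eqref{eq:bias}.

For \eqref{eq:cov}, let $s\le t$ and take $X$ stationary on the whole time axis. It suffices to bound the integral over $u\in{\bf R}$ of $|{\rm Cov}(\chi_{\{H_0>t\}},\chi_{\{H_u>s\}})|$. If the windows $[0,t]$ and $[u,u+s]$ meet, their union has length $t+{\rm dist}(u,[0,t-s])$. As $S_b(t)\le e^{-\lambda_1t}$, these $u$ contribute at most
$$
(t-s+2/\lambda_1)e^{-\lambda_1t}+(s+t)e^{-\lambda_1(s+t)}.
$$
The function $x\mapsto P_x(H>t)$ has $L^2(\rho)$ norm at most $e^{-\lambda_1t}$. So if the windows are at distance $d>0$, reversibility and the Markov property bound the covariance by $e^{-\mu_1d}e^{-\lambda_1(s+t)}$. The total is at most $C(1+t-s)e^{-\lambda_1t}$, which gives \eqref{eq:cov}.
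\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We first bound the distance between the laws of the data under $b$ and $b+\beta$ in terms of an information $I(\beta)$. We then construct $\beta$ with bounded information and a large effect on $\mu$. Integrals in $x$ are over $(-\infty,0)$.

\medskip\noindent{\it The information in the hidden periods.}
Normalize the local time at $0$ as an occupation density with respect to $\rho(x)dx$. Let $\bN$ be It\^o's measure of the negative excursions, and let $\ell$ be the length of an excursion. We use the following standard facts (see Salminen {\it et al.}, 2007). The excursions that reach a level $-d<0$ have finite measure, and from that level they move as $X$ until they return to $0$. Moreover, for $z\le0$ and $\psi\ge0$,
\begin{equation}\label{eq:ito}
\bN\int_0^\ell e^{zt}\psi(X(t))dt=\int\psi\,\bar u_z\rho .
\end{equation}
Taking $\psi=1$ and comparing with \eqref{eq:series}, we see that $\ell$ has under $\bN$ the density
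\begin{equation}\label{eq:levy}
\nu(t)=\sum_kw_k\lambda_k^2e^{-\lambda_kt}\ge ce^{-2\gamma t}.
\end{equation}

For $\beta\in C_c^\infty(-\infty,0)$ let $M_\beta=\int_0^\ell\beta(X(t))dW_t$. Then $\bN M_\beta=0$ and $\bN M_\beta^2=\int\beta^2\rho$. For $z<0$, the martingale $e^{zt}\bar u_z(X(t))$ has terminal value $e^{z\ell}$ and differential $e^{zt}\bar u_z'(X(t))dW_t$. Hence \eqref{eq:ito} yields
\begin{equation}\label{eq:score}
\bN\{M_\beta(e^{z\ell}-1)\}=\int\beta\,\bar u_z\bar u_z'\rho,\qquad z<0 .
\end{equation}
By isometry, $M_\beta$ and \eqref{eq:score} extend to all $\beta\in L^2(\rho)$. Define
$$
I(\beta)=\bN\{\bN(M_\beta\,|\,\ell)^2\}\le\int\beta^2\rho .
$$
Note that $\sqrt I$ is a seminorm.

Let $d_T(\beta)$ be the total variation distance between the laws of $\{\max(X(t),0)\ ;\ t\le T\}$ under $b$ and under $b+\beta$. We claim that, uniformly over $\beta\in C_c^\infty(-\infty,0)$ with $\|\beta\|\le c$,
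\begin{equation}\label{eq:tv}
d_T(\beta)\le C\{T(I(\beta)+\|\beta\|^4)\}^{1/2}+C\|\beta\|+o(1).
\end{equation}

Use the same path functional as local time under both drifts. The drifts agree on $[-d,\infty)$ for some $d>0$. So the positive excursions have the same It\^o measure, and so do the negative ones stopped at $-d$. By Girsanov's theorem, the negative excursions under $b+\beta$ have the measure $\tilde\bN=e^{2Y}\bN$, where
$$
Y=\frac M2-\frac A4,\qquad M=M_\beta,\qquad A=\int_0^\ell\beta^2(X(t))dt\le\|\beta\|^2\ell .
$$
The density $\tilde\nu$ of $\ell$ under $\tilde\bN$ is the series \eqref{eq:levy} for $b+\beta$, multiplied by the bounded factor $\rho(0)/\tilde\rho(0)$. Thus $\ell^2$ and $\ell^4$ have bounded integrals under $\bN$ and $\tilde\bN$. Apply the Burkholder--Davis--Gundy inequality to $M$ under $\bN$ and to $M-A$ under $\tilde\bN$. This gives
$$
\bN(A^2+M^4+Y^4)+\tilde\bN Y^4\le C\|\beta\|^4 .
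$$
The remainder $\varrho=e^Y-1-M/2$ satisfies $\varrho^2\le A^2+Y^4(1+e^{2Y})$, so $\bN\varrho^2\le C\|\beta\|^4$. We have $(\tilde\nu/\nu)(\ell)=\bN(e^{2Y}|\ell)$. The conditional Minkowski inequality and $|\sqrt x-1|\le|x-1|$ give
$$
\big|(\tilde\nu/\nu)^{1/2}(\ell)-1\big|\le\bN(\varrho^2|\ell)^{1/2}+|\bN(M|\ell)|+\tfrac14\bN(M^2|\ell).
$$
Therefore $\int_0^\infty(\sqrt{\tilde\nu}-\sqrt\nu)^2dt\le3I(\beta)+C\|\beta\|^4$.

Up to local time $2T$, the censored path is a function of three independent objects: the path before its first zero, the point process of positive excursions, and the point process of the lengths of negative excursions. For the first, the two laws are at distance at most $C\|\beta\|$, by the formula for $\rho$ and the bound $\frac12\|\beta\|^2\E H$ on the conditional relative entropy. For the second, they coincide. For the third, they are Poisson laws with Hellinger affinity $\exp\{-T\int_0^\infty(\sqrt{\tilde\nu}-\sqrt\nu)^2dt\}$. By the ergodic theorem, the local time at $T$ is less than $2T$ with $P_b$-probability tending to $1$. This proves \eqref{eq:tv}.

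\medskip\noindent{\it Reduction to a linear problem.}
The eigenvalue $\mu$ is simple and isolated. On $(-\infty,0]$ its normalized eigenfunction is $\alpha u_\mu$ for some $\alpha\ne0$. Replacing $b$ by $b+\beta$ adds $-\int\beta g(g'-bg)+\frac12\int\beta^2g^2$ to the Dirichlet form, and this perturbation has relative form bound $O(\|\beta\|)$. Analytic perturbation theory (Kato, 1976, Chapter VII, \S4) gives
\begin{equation}\label{eq:kato}
\mu(b+\beta)=\mu-\alpha^2\int\beta u_\mu u_\mu'\rho+O(\|\beta\|^2).
\end{equation}
We will construct $\beta_n\in C_c^\infty(-\infty,0)$ such that
\begin{equation}\label{eq:goal}
\|\beta_n\|\le T^{1/8},\qquad I(\beta_n)\le C,\qquad\left|\int\beta_nu_\mu u_\mu'\rho\right|\ge c\,\Gamma_n(\mu).
\end{equation}
Given these, put $b_n=b+\eta T^{-1/2}\beta_n$ with a small fixed $\eta\in(0,1)$. Then $b_n\in\cB$ for large $n$, and $r_n(b_n)/r_n(b)\to1$ by Lemma \ref{lem:eig}. By \eqref{eq:tv}, the two laws of the data are at distance at most $1/2$. By \eqref{eq:kato}, $|\mu(b_n)-\mu(b)|\ge c\,r_n(b)$. Any test between the two laws has an error probability of at least $1/4$, and the theorem follows.

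If $\Gamma_n(\mu)$ is bounded, a fixed $\beta$ satisfies \eqref{eq:goal}, because $u_\mu^2$ is not constant. Otherwise $\mu\ge\gamma$, $s_n\to\infty$ and $\Gamma_n(\mu)\to\infty$. We assume this from now on.

\medskip\noindent{\it The perturbation of the law of the lengths.}
Let $\Lambda=\delta\log T$, where $\delta>0$ will be fixed below. By \eqref{eq:muntz} and A1, $4\sum_{\lambda_k\le\Lambda}1/\lambda_k=s_n+O(1)$. Put
$$
\Theta(z)=\prod_{\lambda_k\le\Lambda}\left(\frac{\lambda_k+z-2\gamma}{\lambda_k-z}\right)^2,\qquad
\varphi(z)=\epsilon_n\,\frac{\Theta(z)-\Theta(2\gamma-\mu)}{z+\mu-2\gamma},
$$
where $\epsilon_n=1$ if $\mu>\gamma$ and $\epsilon_n=s_n^{-1/2}$ if $\mu=\gamma$. The function $\varphi$ is real rational and vanishes at infinity. Its poles are the $\lambda_k\le\Lambda$, and they have order at most two. Thus $\varphi(z)=\int_0^\infty e^{zt}p(t)dt$ for $\Re z<\lambda_1$, where $p$ is a finite combination of the functions $e^{-\lambda_kt}$ and $te^{-\lambda_kt}$. We claim that
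\begin{equation}\label{eq:phi}
\int_0^\infty p^2e^{2\gamma t}dt\le C,\qquad
\lim_{z\to\mu}\cos^2\theta_-(z)\,|\varphi(z)-\varphi(0)|\ge c\,\Gamma_n(\mu).
\end{equation}
By Plancherel's theorem, the first integral equals $\frac1{2\pi}\int_{\bf R}|\varphi(\gamma+iy)|^2dy$. A bound on it also bounds $\varphi(0)=\int_0^\infty p\,dt$. Note that $|\Theta|=1$ on the line $\Re z=\gamma$, and that $0\le\Theta(2\gamma-\mu)\le1$.

Suppose that $\mu>\gamma$. Then $|\varphi(\gamma+iy)|\le2/|\mu-\gamma+iy|$, which gives the first bound. At $z=\mu$, each factor of $\Theta$ with $\lambda_k\ne\mu$ equals $\exp\{4(\mu-\gamma)/\lambda_k+O(\lambda_k^{-2})\}$. If some $\lambda_k$ equals $\mu$, its double pole is cancelled by the zero of $\cos^2\theta_-$, which has order exactly two by \eqref{eq:growth}. In either case
$$
\lim_{z\to\mu}\cos^2\theta_-(z)\,\Theta(z)\asymp e^{(\mu-\gamma)s_n}\asymp\Gamma_n(\mu),
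$$
which gives the second bound.

Suppose that $\mu=\gamma$. Then $|\Theta'(\gamma+iy)|\le\Theta'(\gamma)=4\sum_{\lambda_k\le\Lambda}(\lambda_k-\gamma)^{-1}\asymp s_n$. Hence $|\varphi(\gamma+iy)|\le\epsilon_n\min(\Theta'(\gamma),2/|y|)$ and $\varphi(\gamma)\asymp\sqrt{s_n}=\Gamma_n(\mu)$. Since $\cos\theta_-(\gamma)\ne0$, \eqref{eq:phi} holds in this case too.

\medskip\noindent{\it A drift that produces this perturbation.}
Let $(G_\lambda,F_\lambda)$ solve \eqref{eq:sys} at $z=\lambda$, with $G_\lambda(0)=0$ and $F_\lambda(0)=1$. It is entire in $\lambda$. For $x\le0$, define the real function
$$
\beta(x)=\frac2{\rho(0)}\sum_{\lambda_k\le\Lambda}\mathop{\rm Res}_{\lambda=\lambda_k}
\frac{\varphi(\lambda)}\lambda\left\{F_\lambda^2(x)-2\lambda G_\lambda^2(x)\right\}.
$$
We will show that, with $C$ independent of $\delta$, and for real $z$ different from the $\lambda_k$,
\begin{eqnarray}
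\|\beta\|&\le&e^{C\Lambda},\label{eq:size}\\
\int\beta u_zu_z'\rho&=&\cos^2\theta_-(z)\,\{\varphi(z)-\varphi(0)\}.\label{eq:match}
\end{eqnarray}

For \eqref{eq:size}, write the sum of residues as an integral over the boundary of the half-disc $\{\Re\lambda\ge\gamma,\ |\lambda-\gamma|\le2\Lambda\}$. On the arc, $|\Theta|\le9^{\Lambda/c_1}$. On the diameter, $|\varphi|\le C\Lambda$ by the bounds above. So $|\varphi|\le e^{C\Lambda}$ on the contour.

Apply Lemma \ref{lem:ode} with $\kappa^2=16\Lambda$. On $[x_\kappa,0]$ it gives $|G_\lambda|+|F_\lambda|\le e^{C\Lambda}$, as required. On $(-\infty,x_\kappa]$,
$$
(G_\lambda,F_\lambda)=\alpha_1(\lambda)(g_1,f_1)+\alpha_2(\lambda)(g_2,f_2),
$$
where $\alpha_1=G_\lambda(x_\kappa)$ and $\alpha_2=F_\lambda(x_\kappa)-f_1(x_\kappa)G_\lambda(x_\kappa)$. These coefficients are holomorphic and bounded by $e^{C\Lambda}$ for $|\lambda|<4\Lambda$. At an eigenvalue $G_\lambda$ is square integrable, so $\alpha_2(\lambda_k)=0$.

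Expand $G_\lambda^2$, $G_\lambda F_\lambda$ and $F_\lambda^2$ accordingly. The terms containing $\alpha_2^2$ leave no residue against a function with at most double poles at the $\lambda_k$, so they may be dropped. By Lemma \ref{lem:ode}, all the other terms are bounded by $e^{C\Lambda}$ uniformly in $x\le x_\kappa$. This proves \eqref{eq:size}.

For \eqref{eq:match}, let $(g,f)=\sqrt\rho\,(u_z,u_z')$ and
$$
\Psi_\lambda=zg^2F_\lambda^2-2\lambda gfG_\lambda F_\lambda+\lambda f^2G_\lambda^2 .
$$
Differentiating with the help of \eqref{eq:sys}, we find
$$
\Psi_\lambda'=2(z-\lambda)\,gf\,(F_\lambda^2-2\lambda G_\lambda^2),\qquad
\Psi_\lambda(0)=z\rho(0)\cos^2\theta_-(z).
$$
Therefore
$$
\int_x^0\beta gf=\frac1{\rho(0)}\sum_{\lambda_k\le\Lambda}\mathop{\rm Res}_{\lambda=\lambda_k}
\frac{\varphi(\lambda)}{\lambda(z-\lambda)}\{\Psi_\lambda(0)-\Psi_\lambda(x)\}.
$$
The part with $\Psi_\lambda(x)$ is a combination of $g^2$, $gf$ and $f^2$. Its coefficients are bounded in $x$ by the preceding paragraph, so it tends to $0$ as $x\to-\infty$. The residue theorem gives
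$$
\sum_{\lambda_k\le\Lambda}\mathop{\rm Res}_{\lambda=\lambda_k}\frac{z\varphi(\lambda)}{\lambda(z-\lambda)}=\varphi(z)-\varphi(0),
$$
and \eqref{eq:match} follows.

\medskip\noindent{\it Proof of \eqref{eq:goal}.}
Fix $\delta$ so small that \eqref{eq:size} gives $\|\beta\|\le T^{1/8}$. By \eqref{eq:score} and \eqref{eq:match},
$$
\int_0^\infty(e^{zt}-1)\{\bN(M_\beta|\ell=t)\nu(t)-p(t)\}dt=0,\qquad z<0 .
$$
Differentiating in $z$ and using uniqueness of Laplace transforms, we get $\bN(M_\beta|\ell=t)=p(t)/\nu(t)$. Hence $I(\beta)=\int_0^\infty p^2/\nu\,dt\le C$, by \eqref{eq:levy} and \eqref{eq:phi}. Letting $z\to\mu$ in \eqref{eq:match}, which \eqref{eq:growth} permits, we get $|\int\beta u_\mu u_\mu'\rho|\ge c\,\Gamma_n(\mu)$.

Finally, truncate and mollify $\beta$ to obtain $\beta_n\in C_c^\infty(-\infty,0)$ with $\|\beta_n\|\le\|\beta\|$ and $\int(\beta_n-\beta)^2\rho\le1$. This changes $\sqrt{I(\beta)}$ and $\int\beta u_\mu u_\mu'\rho$ by $O(1)$. Since $\Gamma_n(\mu)\to\infty$, \eqref{eq:goal} holds.
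\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Feller's test, the inaccessible boundary $-\infty$ is an entrance boundary if and only if $\rho(x)^{-1}\int_{-\infty}^x\rho$ is integrable near $-\infty$. This function equals $\int_{-\infty}^x\exp(-2\int_y^xb)dy$. As $b_0$ is monotone, it lies between $c/b_0(x-1)$ and $C/b_0(x)$ for large $|x|$. This proves the first assertion. The others follow by evaluating $\Gamma_n(\mu)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bal, G. and Chou, T. (2004). On the reconstruction of diffusions from first-exit time distributions. {\it Inverse Problems} {\bf 20}, 1053--1065.
\item Duyckaerts, T. and Miller, L. (2012). Resolvent conditions for the control of parabolic equations. {\it J. Funct. Anal.} {\bf 263}, 3641--3673.
\item Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. {\it Arch. Rational Mech. Anal.} {\bf 43}, 272--292.
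\item Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. {\it Ann. Statist.} {\bf 32}, 2223--2253.
\item Hasan, A., Chen, Y., Ng, Y., Abdelghani, M., Schneider, A. and Tarokh, V. (2023). Inference and sampling of point processes from diffusion excursions. arXiv:2306.00762.
\item Huang, Y. (2026). Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.
\item Iacus, S.M., Uchida, M. and Yoshida, N. (2009). Parametric estimation for partially hidden diffusion processes sampled at discrete times. {\it Stochastic Process. Appl.} {\bf 119}, 1580--1600. arXiv:math/0611781.
\item Kato, T. (1976). {\it Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Katz, R., Batenkov, D. and Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.
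\item Kotani, S. and Watanabe, S. (1982). Krein's spectral theory of strings and generalized diffusion processes. {\it Lecture Notes in Math.} {\bf 923}, 235--259. Springer.
\item Newton, T. and Vega Coso, J.A. (2026). From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions. arXiv:2612.37289.
\item P\"oschel, J. and Trubowitz, E. (1987). {\it Inverse Spectral Theory}. Academic Press.
\item Salminen, P., Vallois, P. and Yor, M. (2007). On the excursion theory for linear diffusions. {\it Japan. J. Math.} {\bf 2}, 97--127.
\item Schwartz, L. (1943). {\it \'Etude des sommes d'exponentielles r\'eelles}. Hermann.
\item Weidmann, J. (1987). {\it Spectral Theory of Ordinary Differential Operators}. Lecture Notes in Math. {\bf 1258}. Springer.
\end{list}

\end{document}
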